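\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\AML}{A_{\mathrm{ML}}}

\begin{document}

\title{A Short Reduction of Exact Cover to Maximum-Likelihood SIS Network Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The viral states of an SIS epidemic carry information about the network on which it spreads. Prasse and Van Mieghem showed that computing the most likely network from these states is NP-hard, whichever connected graph generated them. We give a short proof of their theorem by a reduction from exact cover by 3-sets. The likelihood of our viral state sequence factorises, and the inequality $1+z\le e^z$ shows that the estimated neighbours of one node form an exact cover whenever one exists. For $N$ nodes and infection probability $\beta_T$ per time step, the sequence has length at most $6N^2+2/\beta_T$. The reduction is thus polynomial if $1/\beta_T$ is polynomial in $N$, or if runs of equal states are stored by their length. We also show that a dependence of the sequence length on $1/\beta_T$ cannot be avoided unless $\mathrm{P}=\mathrm{NP}$.
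\end{abstract}

\section{Introduction}

We study the maximum-likelihood (ML) estimation of a network from the trace of a sampled-time susceptible-infected-susceptible (SIS) process, in the setting of Prasse and Van Mieghem \cite{prasseSIS, prasseNP}. The process runs on $N$ nodes, without self-infections, and its infection rate $\beta>0$ and curing rate $\delta>0$ are given. The viral state at time $k$ is the vector $x[k]\in\{0,1\}^N$ whose ones mark the infected nodes. We write $\mathcal{A}$ for the set of adjacency matrices $A=(a_{ij})$ of connected simple graphs on these nodes. The \textit{true} matrix is $A$, a \textit{candidate} is $\hat{A}=(\hat{a}_{ij})$, and a most likely candidate, or \textit{ML estimate}, is $\AML$.

\begin{definition}[SIS Network Reconstruction \cite{prasseNP}]
The input is a viral state sequence $x[1],\dots,x[n]$ that has positive probability under an unknown matrix $A\in\mathcal{A}$. The task is to compute
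\begin{align}\label{ml}
\AML\in\underset{\hat{A}}{\operatorname{arg\,max}}\ \Pr\left[x[1],\dots,x[n]\,\big|\,\hat{A}\right],
\end{align}
where $\hat{A}$ ranges over the symmetric zero-one $N\times N$ matrices with zero diagonal.
\end{definition}

One may ask how long the process must be observed until $\AML$ is close to $A$, which is the subject of \cite{prasseSIS}, and how costly it is to compute $\AML$. The main theorem of \cite{prasseNP} answers the second question: problem (\ref{ml}) is NP-hard, for \textit{any} connected true graph. The proof in \cite{prasseNP}, which is the only one we know of, starts from the maximum cut problem. It assembles a quadratic programme in the links of one node from three kinds of transitions, approximates the required coefficients, and shows that the approximation preserves optimal solutions. A second sequence then forces all remaining entries of the estimate to their true values, and its effect on the coefficients has to be compensated.

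This work gives a shorter proof, based on two observations. First, if the process stands still only while node 1 alone is infected, then the likelihood splits into a factor for the links $\hat{a}_{13},\dots,\hat{a}_{1N}$ and a factor for all other links. Hence, we never need to determine how the other links are estimated. Second, for the exact cover problem of Section \ref{sec:cover}, the first factor is bounded by a product with one term per element, and each term is largest when its element is covered exactly once. Hence, no objective function has to be approximated. The reduction is given in Section \ref{sec:reduction}. It applies to every connected true graph, and its output has length polynomial in $N$ and $1/(\beta T)$, where $T$ is the sampling time.

Several ingredients are taken from \cite{prasseNP}, although we use none of its lemmas. The binary variables are the candidate links of a leaf of a spanning tree. A true neighbour of that leaf keeps the sequence feasible, and the link to it is forced by an infection from a single infected node. Infections reward links, whereas constant transitions penalise them. A desired state is reached by infecting all nodes except the leaf and then curing some of them. Covering problems are also a familiar source of hardness in related models: Gomez-Rodriguez \textit{et al.} \cite{netinf} reduce maximum coverage to network inference from cascades under a budget on the links, and Ye \textit{et al.} \cite{ye} reduce exact cover by 3-sets to selecting measurements for the identification of epidemic parameters.

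\section{Sampled-Time SIS Process}
\label{sec:sis}

Let $\beta_T=\beta T$ and $\delta_T=\delta T$. On a graph with adjacency matrix $\hat{A}$, the sampled-time SIS process is the Markov chain that moves from a state with the set $I$ of infected nodes in one of three ways.
\begin{description}
\item[Curing of a node] A given node $i\in I$ becomes susceptible with probability $\delta_T$.
\item[Infection of a node] A given node $i\notin I$ becomes infected with probability $\beta_T\sum_{j\in I}\hat{a}_{ij}$.
\item[No change] The state is repeated, which is called a constant transition, with probability
\begin{align}\label{constant}
1-\delta_T|I|-\beta_T\sum_{i\notin I}\sum_{j\in I}\hat{a}_{ij}.
\end{align}
\end{description}
The initial state is regarded as given, so that the likelihood in (\ref{ml}) is the product of $n-1$ transition probabilities.

As in \cite{prasseNP}, the sampling time $T>0$ must be so small that (\ref{constant}) is non-negative for all graphs in $\mathcal{A}$ and all states. For example, $T=1/(\delta N+\beta N^2/4)$ is admissible, and it gives $1/\beta_T=O(N^2)$ for fixed rates. The complete graph with two infected nodes shows that every admissible $T$ satisfies $2\delta_T+2(N-2)\beta_T\le 1$. For $N\ge5$, it follows that
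\begin{align}\label{room}
1-\delta_T-\beta_T d\ \ge\ (N-3)\beta_T\ \ge\ 2\beta_T,\qquad d=0,\dots,N-1.
\end{align}
For statements about running time, $\beta_T$ and $\delta_T$ are rational numbers that can be written down in time polynomial in $N$.

\section{Exact Cover}
\label{sec:cover}

\begin{definition}[Exact Cover by 3-Sets]
The input is a set $U$ of $3q\ge3$ elements and a list of $M\ge 1$ three-element subsets of $U$, called triples. The task is to decide whether there is an exact cover, that is, a selection from the list in which every element of $U$ occurs exactly once.
\end{definition}

This problem is NP-complete \cite[problem SP2]{garey}, which is the only external result that we need. Repeating a triple in the list does not change the answer. Thus, we assume that $M\ge\max\{q,3\}$, and we are free to increase $M$.

\section{Reduction of Exact Cover to SIS Network Reconstruction}
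\label{sec:reduction}

Take an exact cover instance and \textit{any} matrix $A\in\mathcal{A}$ with $N\ge M+2$ nodes. We repeat triples until there are $N-2$ of them and name them $C_3,\dots,C_N$, so that there is one triple for each node in $V=\{3,\dots,N\}$. Note that $N\ge5$ and $q\le N-2$. For an element $u\in U$ and a candidate $\hat{A}$, let
\begin{align*}
S_u=\{i\in V: u\in C_i\}\qquad\text{and}\qquad X(\hat{A})=\{i\in V:\hat{a}_{1i}=1\}.
\end{align*}
A set $X\subseteq V$ selects the triples $C_i$ with $i\in X$. It is an exact cover if and only if $|X\cap S_u|=1$ for all $u\in U$.

We label the nodes by means of a spanning tree of $A$. Node 1 is a leaf, node 2 is its neighbour in the tree, and the nodes $3,\dots,N$ follow in order of non-decreasing tree distance from node 2. Then,
\begin{align}\label{labels}
a_{12}=1,\quad\text{and every node $i\in V$ has a neighbour in $\{2,\dots,i-1\}$ in the graph $A$.}
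\end{align}

For each $u\in U$, we define a \textit{round} $\mathfrak{R}_u$, which begins and ends in the state where node 1 alone is infected. The nodes change their state one at a time:
\begin{enumerate}
\item Node 2 gets infected, and then node 1 cures.
\item The nodes $3,\dots,N$ get infected, in this order.
\item The nodes in $V\setminus S_u$ cure.
\item Node 1 gets infected.
\item The nodes in $\{2\}\cup S_u$ cure.
\end{enumerate}
A round consists of $N$ infections and $N$ curings. \textit{Our viral state sequence consists of the $3q$ rounds $\mathfrak{R}_u$, followed by $m$ constant transitions}, where
\begin{align}\label{m}
m=\left\lfloor \frac{2p}{\beta_T}\right\rfloor\qquad\text{and}\qquad p=1-\delta_T-\beta_T(1+q).
\end{align}
This completes the construction. Lemma \ref{lemma:factor} separates the links between node 1 and $V$ from the rest of the candidate.

\begin{lemma}[Factorisation of the Likelihood]\label{lemma:factor}
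For every candidate $\hat{A}$, the likelihood of the sequence equals $g(\hat{A})^{3q}\,f(X(\hat{A}))$, where
\begin{align}
g(\hat{A})&=(\beta_T\delta_T)^N\,\hat{a}_{12}\prod_{i=3}^N\ \sum_{j=2}^{i-1}\hat{a}_{ij},\label{g}\\
f(X)&=\big(1-\delta_T-\beta_T(1+|X|)\big)^m\prod_{u\in U}\big(1+|X\cap S_u|\big).\label{f}
\end{align}
\end{lemma}
\begin{proof}
Appendix \ref{app:factor}.
\end{proof}

The factor $g$ involves none of the links $\hat{a}_{13},\dots,\hat{a}_{1N}$, so an ML estimate chooses these links to maximise $f$. In (\ref{f}), the rounds favour large sets $X$, and the constant transitions favour small ones. The choice (\ref{m}) balances the two effects at the exact covers.

\begin{lemma}[Exact Covers Are Optimal]\label{lemma:cover}
Every set $X\subseteq V$ satisfies $0<f(X)\le 2^{3q}p^m$. The upper bound is attained if and only if $X$ is an exact cover.
\end{lemma}
\begin{proof}
Appendix \ref{app:cover}.
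\end{proof}

The two lemmas yield the theorem of Prasse and Van Mieghem, with an explicit bound on the observation length.

\begin{theorem}[NP-Hardness of SIS Network Reconstruction]\label{theorem:main}
For every exact cover instance, every connected adjacency matrix $A\in\mathcal{A}$ with $N\ge M+2$ nodes and every admissible sampling time, the sequence above has the following properties.
\begin{enumerate}
\item Its length is $n\le 6N^2+2/\beta_T$, and it can be computed in time polynomial in $N$ and $1/\beta_T$.
\item It has positive probability under $A$.
\item For every ML estimate $\AML$, the set $X(\AML)$ is an exact cover if and only if the instance has an exact cover.
\end{enumerate}
Hence, if $1/\beta_T$ is bounded by a polynomial in $N$, then the SIS network reconstruction (\ref{ml}) is NP-hard, whichever connected true matrices $A$ are supplied to the reduction. If runs of equal states are stored by their length in binary, then the same holds without any bound on $1/\beta_T$.
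\end{theorem}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}

In particular, the true graph may be confined to paths, to stars, or to any other class of connected graphs from which a member with at least $M+2$ nodes can be produced in time polynomial in $M$.

The dependence on $1/\beta_T$ is not spelled out in \cite{prasseNP}, where the length of the sequence is not estimated. The next lemma, which is not needed for Theorem \ref{theorem:main}, shows that this dependence belongs to the problem itself.

\begin{lemma}[Short Sequences Are Easy]\label{lemma:easy}
Consider any input to (\ref{ml}) with $N\ge2$ and $n\beta_T\le 1/(2N^3)$. Let $A^*$ link two nodes if and only if, at some time, one of them gets infected while the other one is infected. Then $A^*$ is an ML estimate.
\end{lemma}
\begin{proof}
Appendix \ref{app:easy}.
\end{proof}

Thus, if $1/\beta_T$ grows faster than every polynomial in $N$, then (\ref{ml}) is solvable in polynomial time for sequences whose length is polynomial in $N$.

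\section{Conclusions}

One round per element and one waiting period suffice to encode exact cover by 3-sets in a viral state sequence, on any sufficiently large connected graph. This proves the NP-hardness of SIS network reconstruction with $O(N^2+1/\beta_T)$ observations, provided that $1/\beta_T$ is polynomial in $N$ or that the waiting period is stored by its length. For fixed rates and the sampling time mentioned in Section \ref{sec:sis}, already $O(N^2)$ observations are enough.

Like the result in \cite{prasseNP}, ours concerns the worst case. The constructed sequence is possible under the true graph, but it need not be typical, and its ML estimate may be far from the true graph. The reduction says nothing about the cost of reconstructing a network from a randomly generated trace.

\appendix

\section{Proof of Lemma \ref{lemma:factor}}
\label{app:factor}

Let $X=X(\hat{A})$ and consider the round $\mathfrak{R}_u$. Each of its $N$ curings has probability $\delta_T$. The infection in step 1 has probability $\beta_T\hat{a}_{12}$. In step 2, node $i$ gets infected while exactly the nodes $2,\dots,i-1$ are infected, which has probability $\beta_T\sum_{j=2}^{i-1}\hat{a}_{ij}$. In step 4, node 1 gets infected while exactly the nodes in $\{2\}\cup S_u$ are infected, which has probability $\beta_T(\hat{a}_{12}+|X\cap S_u|)$.

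If $\hat{a}_{12}=0$, then both the likelihood and $g(\hat{A})$ vanish. If $\hat{a}_{12}=1$, then the round has probability $g(\hat{A})(1+|X\cap S_u|)$. In that case, node 1 has degree $1+|X|$. Since it is the only infected node after the last round, each of the $m$ constant transitions has probability $1-\delta_T-\beta_T(1+|X|)$. Multiplying over the rounds and the constant transitions proves the lemma.

\section{Proof of Lemma \ref{lemma:cover}}
\label{app:cover}

By (\ref{room}), the base of the $m$-th power in (\ref{f}) is positive, so $f(X)>0$. Also by (\ref{room}), we have $p\ge2\beta_T$. Since $2p-\beta_T<m\beta_T\le 2p$, the number $c=m\beta_T/(3p)$ satisfies $1/2\le c\le 2/3$.

Let $s_u=|X\cap S_u|$. Every triple has three elements, so that $\sum_{u\in U}(s_u-1)=3(|X|-q)$. The inequality $1+z\le e^z$ gives
\begin{align*}
\big(1-\delta_T-\beta_T(1+|X|)\big)^m
&=p^m\left(1-\frac{\beta_T(|X|-q)}{p}\right)^m\\
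&\le p^m e^{-3c(|X|-q)}=p^m\prod_{u\in U}e^{-c(s_u-1)},
\end{align*}
and therefore
\begin{align}\label{bound}
f(X)\le p^m\prod_{u\in U}\frac{1+s_u}{e^{c(s_u-1)}}.
\end{align}
If $s_u=1$, then the factor of $u$ equals 2. If $s_u=0$, then it equals $e^c\le e^{2/3}<2$. If $s_u\ge2$, then it is also less than 2, because $e^{c(s_u-1)}>1+(s_u-1)/2=(1+s_u)/2$. Hence, (\ref{bound}) yields $f(X)<2^{3q}p^m$ unless $X$ is an exact cover. If $X$ is an exact cover, then $|X|=q$ and all $s_u=1$, so that (\ref{f}) gives $f(X)=2^{3q}p^m$.

\section{Proof of Theorem \ref{theorem:main}}
\label{app:main}

The length of the sequence is $n=1+6qN+m\le 6N^2+2/\beta_T$. The labelling (\ref{labels}), the rounds and the binary representation of $m$ can be computed in time polynomial in $N$. It only remains to repeat the last state $m\le2/\beta_T$ times, which proves the first statement.

By (\ref{labels}), we have $g(A)>0$. Since $f$ is positive, Lemma \ref{lemma:factor} gives the second statement.

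In particular, the maximum likelihood is positive, and $g(\AML)>0$ for every ML estimate. By changing the links between node 1 and $V$, we can turn $X(\AML)$ into any subset of $V$ without changing $g$. Hence, $X(\AML)$ maximises $f$. By Lemma \ref{lemma:cover}, it is an exact cover whenever one exists. The converse is trivial, and the third statement follows.

The exact cover problem is thus decided by solving (\ref{ml}) once and checking the set $X(\AML)$. This reduction takes polynomial time if $1/\beta_T$ is polynomial in $N$, or if the last $m$ states are not written out.

\section{Proof of Lemma \ref{lemma:easy}}
\label{app:easy}

If all nodes are infected, then (\ref{constant}) equals $1-N\delta_T$ for every candidate, and so $\delta_T\le1/N$. In every other state, (\ref{constant}) is at least $1/N-\beta_TN^2/4\ge1/(2N)$, and adding one link lowers it by at most $\beta_T$. Adding one link therefore multiplies the product of the probabilities of all constant transitions by at least $(1-2N\beta_T)^n\ge1-2nN\beta_T\ge 1-1/N^2$.

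Take any ML estimate. Its likelihood is positive. If it lacked a link of $A^*$, then adding this link would multiply some infection probability by at least $1+1/N$ and lower none. Since $(1+1/N)(1-1/N^2)>1$, the likelihood would increase. Hence, the estimate contains all links of $A^*$. Deleting its other links leaves the probability of every observed infection and curing unchanged and does not lower (\ref{constant}). Thus, $A^*$ is an ML estimate too.

\end{document}
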